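\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\tr}{trace}

\title{A Short Proof of Liu's Bound for Greedy Sensor Selection in Stable Systems with Uncorrelated Sensor Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Liu's upper bound on the performance ratio of the greedy algorithm for steady state Kalman filter sensor selection. It applies to stable linear systems with positive definite state noise covariance and uncorrelated sensor noise. The original argument estimates the gain of every greedy iteration. We give a short proof that uses no iterations: it compares the a priori and a posteriori error covariances of one filter, and takes the trace of two matrix identities. Under the hypotheses above, it gives a bound that is at least as strong as Liu's and holds for every selection of the prescribed size within the budget, greedy or not. Two examples show that the numerical constant in our correction term is optimal and that the assumption on the sensor noise cannot be dropped.
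\end{abstract}

\section{Introduction}

The a priori Kalman filtering sensor selection (KFSS) problem asks for a set of sensors, within a budget, that minimizes the steady state prediction error of a Kalman filter. In \cite{Zhang}, Zhang, Ayoub and Sundaram showed that the problem is NP-hard. For stable systems with positive definite state noise covariance, they also bounded the ratio between the cost of any selection and the optimal cost in terms of the system matrices. Ye, Woodford, Roy and Sundaram later showed that the greedy algorithm has no constant-factor guarantee for KFSS in general \cite{Ye}, so bounds that depend on the system remain of interest.

In \cite{Liu}, Liu improved the bound of \cite{Zhang} for the greedy algorithm under uncorrelated sensor noise, by subtracting a term proportional to $q-1$, where $q$ is the number of selected sensors. The derivation follows the algorithm through a chain of Riccati equations, one for each sensor added. It is the only earlier proof of this result that we know of.

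This paper makes two contributions. The first is a proof of Liu's theorem from the Riccati equation of the final selection alone. The only matrix inequalities needed are two textbook facts, each proved in two lines in the appendix. The second is that the same lines prove more in the same setting. The greedy rule is never used, the monotonicity assumption of \cite{Liu} is not needed, and the subtracted term can be enlarged. The individual tools are known, and we credit them where they occur. The simplification comes from applying them to the two covariances of a single filter.

Section II states the problem and Section III reviews the existing bounds. Section IV contains the proof, Section V gives the examples, and Section VI concludes.

\section{Problem Formulation}

We write $\lambda_1,\lambda_n$ for the largest and smallest eigenvalues of a symmetric $n\times n$ matrix, $\sigma_1,\sigma_n$ for the largest and smallest singular values, and $\|\cdot\|=\sigma_1(\cdot)$. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semi-definite.

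The system and its finite set $Q$ of available sensors are modeled by
\begin{equation}
x_{k+1}=Ax_k+\omega_k,\qquad y_k^i=C_ix_k+v_k^i\quad(i\in Q),
\end{equation}
where $x_k\in\mathbb R^n$ and each sensor may have several outputs. The state noise and the stacked sensor noise are independent zero mean white Gaussian processes, with covariances $W\succ0$ and $V\succ0$. The matrix $A$ is stable, that is, its spectral radius is less than one. We abbreviate $\sigma\triangleq\sigma_n(A)$, so that $0\le\sigma<1$.

A selection is an indicator vector $z\in\{0,1\}^{Q}$. Its sensor information matrix is $R(z)\triangleq C_z^TV_z^{-1}C_z\succeq0$, where $C_z$ and $V_z$ are the measurement matrix and noise covariance of the selected sensors, and $R(0)\triangleq0$. The following classical fact \cite{Anderson} serves only to define the cost.

\medskip\noindent\textbf{Lemma 1.}
\emph{For stable $A$ and $W,V\succ0$, the a priori error covariance of the Kalman filter with selection $z$ converges to the unique positive definite solution of the discrete algebraic Riccati equation (DARE)}
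\begin{equation}\label{e:dare}
\Sigma(z)=W+A\bigl(\Sigma(z)^{-1}+R(z)\bigr)^{-1}A^T .
\end{equation}

The cost is $J(z)\triangleq\tr\Sigma(z)$. Given a vector $r$ of nonnegative sensor prices and a budget $\beta$, we call $z$ \emph{admissible} if $r^Tz\le\beta$. Let $\mathbf R$ be the set of information matrices of admissible selections. Let $\mathbf R_1$ and $\mathbf R_q$ be the subsets that come from admissible selections of one sensor and of $q\ge1$ sensors. Put
\begin{equation}
\lambda_1^{max}\triangleq\max_{R\in\mathbf R}\lambda_1(R),\qquad b\triangleq\min_{R\in\mathbf R_1}\tr R .
\end{equation}
Throughout, $B_1$ and $B_q$ are any matrices with $B_1\succeq R$ for all $R\in\mathbf R_1$ and $B_q\succeq R$ for all $R\in\mathbf R_q$. They are called $B_{z_K}$ and $B_{\overline{z_R}}$ in \cite{Liu}.

The greedy algorithm starts from the empty selection and, $q$ times, adds the unused sensor that gives the lowest cost. As in \cite{Liu}, its output $z_{greedy}$ and the optimal selection $z_{opt}$ are both understood to be admissible. It will not matter whether $z_{opt}$ is also required to have $q$ sensors. The problem is to bound the performance ratio
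\begin{equation}
r_{greedy}(\Sigma)\triangleq J(z_{greedy})/J(z_{opt}).
\end{equation}

\section{Existing Bounds on Greedy Performance}

This section describes the earlier work and states the inequality to be proved. None of the estimates quoted here is assumed in Section IV.

\subsection{Submodularity}

The classical guarantee for greedy selection requires a submodular objective, and $-J$ is not submodular in general \cite{Zhang}. Guarantees based on the submodularity ratio and the curvature are known for related objectives. They were obtained by Bian et al.\ for experimental design \cite{Bian}, by Summers and Kamgarpour for controllability Gramians \cite{Summers}, and by Kohara et al.\ for finite horizon smoothing \cite{Kohara}. These objectives do not involve the DARE, but one estimate from this literature is relevant here: for $0\prec X\preceq Y$,
\begin{equation}\label{e:known}
\tr(Y-X)\le\|X\|\,\|Y\|\tr(X^{-1}-Y^{-1}).
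\end{equation}
It is obtained by comparing ordered eigenvalues in \cite[Eq.~(14)]{Kohara} and, with a common bound for the two norms, in \cite[Eq.~(11)]{Summers}. Inequality \eqref{e:info} below is an instance of it, which we read off from a matrix identity.

\subsection{Zhang's Method}

Since $A$ is stable, there is a nonsingular $T$ with $\|TAT^{-1}\|<1$. Fix any such $T$ and define
\begin{equation}
\alpha_A\triangleq\frac{\sigma_1^2(T)}{\sigma_n^2(T)\bigl(1-\|TAT^{-1}\|^2\bigr)},\qquad
L\triangleq\tr W+\frac{n\sigma^2}{\lambda_1(W^{-1})+\lambda_1^{max}} .
\end{equation}
The method of \cite{Zhang} places the cost of every admissible selection between $L$ and $\alpha_A\tr W$. The performance ratio is therefore at most
\begin{equation}
r_{old}(\Sigma)\triangleq\frac{\alpha_A\tr W}{L}
=\frac{\alpha_A\bigl(1+\lambda_1^{max}\lambda_n(W)\bigr)\tr W}{n\sigma^2\lambda_n(W)+\bigl(1+\lambda_1^{max}\lambda_n(W)\bigr)\tr W}.
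\end{equation}

\subsection{Liu's Method}

Liu assumes that the sensor noise is uncorrelated and that the error covariances decrease, in the order $\preceq$, along the greedy iterations. Theorem 1 of \cite{Liu} then states that
\begin{equation}\label{e:liu}
r_{greedy}(\Sigma)\le r_{old}(\Sigma)-(q-1)\,
\frac{\sigma^2\,\sigma_n^2\bigl((W^{-1}+B_q)^{-1}\bigr)\bigl(\lambda_1(W^{-1})+\lambda_1^{max}\bigr)\,b}
{\bigl(1+\tr(\Sigma(0)B_1)\bigr)\bigl(n\sigma^2+\tr(W)(\lambda_1(W^{-1})+\lambda_1^{max})\bigr)} .
\end{equation}
The derivation writes the greedy cost as a telescoping sum. In each term it uses the monotonicity assumption to replace one Riccati solution by the preceding one, and then applies Miller's rank one inversion formula. The numerator and denominator of the resulting fraction are bounded separately, uniformly over the iterations. A trace inequality and five auxiliary matrix lemmas support these steps.

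\section{Our Contribution}

\subsection{Proposed Method for Proving the Performance Ratio Upper Bound}

The idea is to study the covariance $D$ that one measurement update removes in steady state. The sensor information forces $D$ to be large, and $D$ determines exactly how far $\Sigma(z)$ lies below $\Sigma(0)$. Besides the hypotheses of Section II, we make one assumption.

\medskip\noindent\textbf{Assumption 1.}
The noises of different sensors are uncorrelated, so that $V$ is block diagonal with blocks $V_i$.

\medskip
Fix any selection $z$ and write
\[
R=R(z),\qquad \Sigma=\Sigma(z),\qquad P=(\Sigma^{-1}+R)^{-1},\qquad D=\Sigma-P .
\]
Here $P$ is the a posteriori covariance, and the DARE reads $\Sigma=W+APA^T$. We have $\Sigma\succeq W$ and $P^{-1}\succeq\Sigma^{-1}$. Since inversion reverses the order (Appendix A),
\begin{equation}\label{e:order}
\Sigma^{-1}\preceq W^{-1},\qquad P^{-1}\preceq W^{-1}+R,\qquad D\succeq0 .
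\end{equation}
Traces of products are estimated below by the two inequalities of Appendix B.

The first identity is $R=P^{-1}-\Sigma^{-1}=P^{-1}D\,\Sigma^{-1}$. Taking its trace and using \eqref{e:order} gives
\begin{equation}\label{e:info}
\tr R\le\|W^{-1}+R\|\,\|W^{-1}\|\,\tr D .
\end{equation}

The second identity is the DARE, written as $\Sigma=A\Sigma A^T+W-ADA^T$ and iterated. Since $A$ is stable, this yields
\begin{equation}\label{e:series}
\Sigma=\sum_{k\ge0}A^kW(A^k)^T-\sum_{k\ge1}A^kD(A^k)^T .
\end{equation}
We have $\|A^k\|\le\|T^{-1}\|\,\|TAT^{-1}\|^k\,\|T\|$, so $\sum_{k\ge0}\|A^k\|^2\le\alpha_A$. Also $\sigma_n(A^k)\ge\sigma^k$. Taking the trace of \eqref{e:series} and then using \eqref{e:info}, we obtain
\begin{equation}\label{e:upper}
J(z)\le\alpha_A\tr W-\frac{\sigma^2}{1-\sigma^2}\tr D
\le\alpha_A\tr W-\frac{\sigma^2}{1-\sigma^2}\cdot\frac{\tr R}{\|W^{-1}\|\,\|W^{-1}+R\|}.
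\end{equation}

The lower bound is that of \cite{Zhang}. If $z$ is admissible, then \eqref{e:order} gives $\|P^{-1}\|\le\lambda_1(W^{-1})+\lambda_1^{max}$, and so
\begin{equation}\label{e:lower}
J(z)=\tr W+\tr(APA^T)\ge\tr W+\sigma^2\tr P\ge\tr W+\frac{n\sigma^2}{\|P^{-1}\|}\ge L .
\end{equation}

Finally, let $z$ be admissible with $q$ sensors, so that $R\preceq B_q$. By Assumption 1, $R=\sum_{i:z_i=1}C_i^TV_i^{-1}C_i$. Each summand lies in $\mathbf R_1$ because the prices are nonnegative, so $\tr R\ge qb$. We insert these two facts in \eqref{e:upper}. Applying \eqref{e:lower} to $z_{opt}$ gives $J(z)/J(z_{opt})\le J(z)/L$, which completes the proof of the following theorem.

\medskip\noindent\textbf{Theorem 1.}
\emph{Let $A$ be stable, let $W,V\succ0$, and let Assumption 1 hold. Then every admissible selection $z$ of $q$ sensors satisfies}
\begin{equation}\label{e:main}
\frac{J(z)}{J(z_{opt})}\le r_{old}(\Sigma)-\frac{q\,b\,\sigma^2}{(1-\sigma^2)\,\|W^{-1}\|\,\|W^{-1}+B_q\|\,L}.
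\end{equation}

\medskip\noindent\textbf{Corollary 1 (Liu's theorem).}
\emph{Under the same hypotheses, with $z_{greedy}$ admissible, \eqref{e:liu} holds for all $B_1$ and $B_q$ as in Section II.}

\medskip\noindent\textbf{Proof.}
Take $z=z_{greedy}$. By the definition of $L$, the term subtracted in \eqref{e:liu} equals
\begin{equation}\label{e:liuterm}
\frac{(q-1)\,b\,\sigma^2}{\bigl(1+\tr(\Sigma(0)B_1)\bigr)\,\|W^{-1}+B_q\|^2\,L}.
\end{equation}
Since $B_1,B_q\succeq0$, we have $1+\tr(\Sigma(0)B_1)\ge1\ge1-\sigma^2$ and $\|W^{-1}+B_q\|\ge\|W^{-1}\|$. Hence \eqref{e:liuterm} is at most the term subtracted in \eqref{e:main}. \hfill$\square$

\medskip\noindent\textbf{Remark 1.}
The bound \eqref{e:main} is strictly smaller than \eqref{e:liu} when $A$ is nonsingular and $b>0$. Otherwise both equal $r_{old}(\Sigma)$. Theorem 1 applies even to the worst admissible selection of $q$ sensors. The improvement of \eqref{e:liu} over $r_{old}(\Sigma)$ therefore comes from having $q$ informative sensors, and not from choosing them greedily.

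\subsection{On Liu's Variant for Unstable Systems}

Outside the main theorem, \cite{Liu} notes that for unstable $A$ one can start from the cost of the first sensor in place of $J(0)$. This variant needs no summation over iterations either. Let $z$ be admissible with $q$ sensors, let $z'$ select one of them, and mark the matrices of $z'$ with a prime. Keep $W,V\succ0$ and Assumption 1. In place of stability, suppose that both Riccati equations have positive definite solutions and that $\Sigma'\succeq\Sigma$, as assumed in \cite{Liu}. Then $P^{-1}-P'^{-1}\succeq R-R'\succeq0$, so $P'\succeq P$ and
\[
(q-1)b\le\tr(R-R')\le\tr\bigl(P^{-1}(P'-P)P'^{-1}\bigr)\le\|W^{-1}+B_q\|^2\tr(P'-P).
\]
Since $\Sigma'-\Sigma=A(P'-P)A^T$, we get $J(z)\le J(z')-(q-1)\,b\,\sigma_n^2(A)/\|W^{-1}+B_q\|^2$.

\section{Examples}

Both examples have $n=1$, $A=a$ with $0<|a|<1$, and $W=1$, so that $\alpha_A=\Sigma(0)=1/(1-a^2)$. There are exactly $q$ sensors and every selection is admissible.

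\emph{The constant in Theorem 1.} Let the sensors be uncorrelated, each with information $t/q$, and take $B_1=t/q$ and $B_q=t$. The right side of \eqref{e:main} is
\[
\Bigl(1+\frac{a^2}{(1-a^2)(1+t)}\Bigr)\Big/\Bigl(1+\frac{a^2}{1+t}\Bigr).
\]
As $t\to\infty$ this tends to $1$, while the subtracted term tends to $a^2/(1-a^2)>0$. A performance ratio is at least $1$, so the subtracted term cannot be multiplied by any constant greater than one. In the same limit, both $r_{old}(\Sigma)$ and the right side of \eqref{e:liu} tend to $1/(1-a^2)$.

\emph{Correlated noise.} Let $C_i=1$ for all $i$ and $V=I+\mathbf 1\mathbf 1^T$, where $\mathbf 1$ is the all-ones vector. Any $k$ sensors have information $k/(k+1)$. Thus $b=1/2$, we may take $B_1=B_q=1$, and $1\le L\le2$. The right sides of \eqref{e:liu} and \eqref{e:main} tend to $-\infty$ as $q\to\infty$, so both inequalities can fail without Assumption 1.

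\section{Conclusion and Future Work}

For stable systems with positive definite state noise covariance and uncorrelated sensor noise, we derived Liu's bound from two identities satisfied by a single steady state filter. The argument gives a bound at least as strong for every admissible selection of $q$ sensors. It would be of interest to find a correction term that does exploit the greedy rule, or one that stays positive when $A$ is singular.

\begin{thebibliography}{9}

\bibitem{Liu} J. Liu, On calculation of bounds for greedy algorithms when applied to sensor selection problems, arXiv:1707.01899, 2017.

\bibitem{Zhang} H. Zhang, R. Ayoub and S. Sundaram, Sensor selection for Kalman filtering of linear dynamical systems: Complexity, limitations and greedy algorithms, \emph{Automatica}, 78:202--210, 2017.

\bibitem{Ye} L. Ye, N. Woodford, S. Roy and S. Sundaram, On the complexity and approximability of optimal sensor selection and attack for Kalman filtering, arXiv:2003.11951, 2020.

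\bibitem{Anderson} B. D. O. Anderson and J. B. Moore, \emph{Optimal Filtering}, Prentice-Hall, 1979.

\bibitem{Bian} A. A. Bian, J. M. Buhmann, A. Krause and S. Tschiatschek, Guarantees for greedy maximization of non-submodular functions with applications, \emph{Proc. International Conference on Machine Learning}, 2017; arXiv:1703.02100.

\bibitem{Summers} T. Summers and M. Kamgarpour, Performance guarantees for greedy maximization of non-submodular controllability metrics, \emph{Proc. European Control Conference}, 2796--2801, 2019; arXiv:1712.04122.

\bibitem{Kohara} A. Kohara, K. Okano, K. Hirata and Y. Nakamura, Sensor placement minimizing the state estimation mean square error: Performance guarantees of greedy solutions, arXiv:2004.04355, 2020.

\end{thebibliography}

\section*{Appendix}

Both facts and their proofs are standard.

\subsection*{A. Matrix Inequality Lemma 1}

\emph{If $0\prec X\preceq Y$, then $Y^{-1}\preceq X^{-1}$.}

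Proof: Completing the square gives $u^TX^{-1}u=\max_v\,(2u^Tv-v^TXv)$ for every vector $u$. The right side does not increase when $X$ is replaced by $Y$. \hfill$\square$

\subsection*{B. Matrix Inequality Lemma 2}

\emph{If $X\succeq0$ and $M,N$ are any $n\times n$ matrices, then}
\[
\tr(MXN)\le\|M\|\,\|N\|\tr X,\qquad \tr(MXM^T)\ge\sigma_n^2(M)\tr X .
\]

Proof: Both inequalities are linear in $X$, which is a sum of matrices $vv^T$. For $X=vv^T$ they read $(N^Tv)^T(Mv)\le\|M\|\,\|N\|\,|v|^2$ and $|Mv|^2\ge\sigma_n^2(M)|v|^2$, which follow from the Cauchy--Schwarz inequality and the definition of $\sigma_n$. \hfill$\square$

\end{document}
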